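# Minimax Rates for Boosted RBF Networks under Near Epoch Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kapetanios and Blake (2007) obtained a logarithmic convergence rate for radial basis function networks fitted by boosting to dependent data. We show that boosting attains the minimax rate $T^{-s/(2s+d)}$ of independent sampling, with no logarithmic loss, for every smoothness $s>0$ and dimension $d$. It suffices either to allow nodes to be selected repeatedly or to refit the weights. The regressors need only be near epoch dependent on an $\alpha$-mixing process of size $-1$. An application to the choice of radius gives the same rate when $s$ is unknown.

Keywords: Boosting, Radial Basis Functions, Near Epoch Dependence, Minimax Rates.

AMS Classification: 62G08, 62M10.

## 1 Introduction

Radial basis function (RBF) networks can be fitted without nonlinear optimisation. One places a node at each observation and adds nodes one at a time, each chosen for its fit to the current residual (see Orr (1995)). Kapetanios and Blake (2007), henceforth KB, connected this procedure with the boosting algorithm of Bühlmann (2006) and studied it for mixing and near epoch dependent (NED) data. Their main theorem allows $m=O(\ln T)$ iterations in a sample of size $T$ and gives an error of order $m^{-1/C}$ for any $C>6$. The resulting rate is slower than $(\ln T)^{-1/6}$.

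Later work on greedy estimation has reached polynomial rates. For regression functions with summable coefficients in a dictionary of size $p$, Sancetta (2016) obtains $(\ln p/T)^{1/8}$ for boosting under geometric $\beta$-mixing, and weaker results without mixing. Orthogonal and relaxed variants reach $(\ln p/T)^{1/4}$; see also Barron, Cohen, Dahmen, and DeVore (2008). Wang, Guo, and Lin (2020) obtain faster rates for a rescaled and truncated kernel boosting algorithm, with independent bounded data and with logarithmic factors. None of these results gives the optimal rate of Stone (1982) for smooth regression functions.

A second literature seeks that rate for dependent data using other estimators. Deep networks attain it up to logarithms under geometric $\beta$-mixing (Kurisu, Fukami, and Koike (2022), Brown (2024)). Baraud, Comte, and Viennet (2001) construct adaptive series estimators under $\beta$-mixing. Chen and Christensen (2015) obtain the exact rate for spline, wavelet and trigonometric series. When the $\beta$-mixing coefficients decay like $k^{-a}$, they require $s>d/(2a)$, which makes the sample and population Gram matrices close. For Gaussian kernels, Lin and Brown (2004) and Lin and Reimherr (2025) obtain exact rates in white noise and with independent data. They combine a wide kernel with very weak regularisation, an idea we also use.

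This paper proves that boosted RBF networks attain the exact optimal rate for every $s>0$. Our dependence condition on the regressors is weaker than either of those in KB, and it does not require the regressors to be mixing. With refitting, $O(T^{d/(2s+d)})$ nodes suffice. We know of no earlier result giving the exact rate for greedily built RBF networks, even with independent data.

Under such weak dependence, parts of the state space may be almost unvisited, so the sample and population norms need not be equivalent. The central step of the proof shows that these parts have volume of smaller order than the optimal squared error. We then localise the estimation error so that logarithmic factors arise only there and near the boundary. Borrowed arguments are credited where they are used.

Section 2 describes the algorithms and Section 3 states the main results. Section 4 applies them to the choice of radius, and Section 5 concludes. All proofs are in the Appendix.

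## 2 Setup

We observe
$$y_t=\mu(x_t)+\epsilon_t,\qquad x_t\in\mathbb R^d,\quad t=1,\dots,T,\tag{1}$$
and estimate $\mu$ on $\mathcal X=[0,1]^d$. Observations with $x_t\notin\mathcal X$ are dropped, so the regressors may be unbounded. Identifying a function with its sample values, put
$$\langle u,v\rangle_T=T^{-1}\sum_{t=1}^Tu_tv_t1\{x_t\in\mathcal X\},\qquad \|u\|_T^2=\langle u,u\rangle_T,\qquad \|f\|^2=\int_{\mathcal X}f^2 .$$

The nodes are $\psi_i(x)=\psi((x-x_i)/\sigma)$ for $x_i\in\mathcal X$. A *network* is a sum $\sum_ic_i\psi_i$, and its *weight* is $\sum_i|c_i|$. We write
$$\ell=\ln T,\qquad \sigma=h\,\ell^{1/\gamma},\qquad N=h^{-d},\tag{2}$$
where $1/h$ is an integer and $\gamma$ is given by Assumption 4 below. For Gaussian nodes $\gamma=2$.

**Algorithm 1** *(Stagewise boosting)*

1. Set $f_0=0$.
2. Given $f_k$, let $y^{(k)}=y-f_k$. Select the node $\psi_i$ that maximises $|\langle y^{(k)},\psi_i\rangle_T|/\|\psi_i\|_T$, breaking ties by index. Call the maximum $\Delta_k$.
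3. Set $f_{k+1}=f_k+\langle y^{(k)},\psi_i\rangle_T\,\psi_i/\|\psi_i\|_T^2$.
4. After $m$ passes through Steps 2 and 3, return $\hat\mu=f_m$.

**Algorithm 1′** *(Stagewise boosting with deletion)* Proceed as in Algorithm 1, but in Step 2 consider only nodes not yet selected. Stop early if none remain.

**Algorithm 2** *(Boosting with deletion and refitting)* Proceed as in Algorithm 1′, but in Step 3 let $f_{k+1}$ minimise
$$\Phi(c)=\Big\|y-\sum_ic_i\psi_i\Big\|_T^2+T^{-6}\sum_ic_i^2$$
over networks formed from the nodes selected so far.

**Remark 1** Algorithm 1′ is the one displayed in KB. Their Remark 3 allows the initial list of nodes to be longer than $T$, and running Algorithm 1′ on a list with $m$ copies of each node gives exactly Algorithm 1. Algorithm 1 is also the procedure of Bühlmann (2006), on which their proof rests. Algorithm 2 is an orthogonal greedy algorithm with a ridge term in the spirit of Orr (1995).

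For $L\ge1$, we write $\bar\mu=\max(-L,\min(\hat\mu,L))$ for the truncated estimate.

## 3 Theoretical Results

We work under the following conditions.

**Assumption 1** $x_t$ is strictly stationary. Its density is bounded on $\mathbb R^d$ and bounded away from zero on $\mathcal X$.

**Assumption 2** For some $a>1$ there is a process $\eta_t$ with $\alpha$-mixing coefficients $\alpha(k)\le Ck^{-a}$ such that, for all $t$ and all $k\geq 1$,
$$E\big|x_t-E(x_t\mid\eta_{t-k},\dots,\eta_{t+k})\big|\le Ck^{-a(1+1/d)}.$$

**Assumption 3** One of the following holds.

(i) For some filtration $\mathcal F_t$, $x_t$ is $\mathcal F_t$-measurable, $\epsilon_t$ is $\mathcal F_{t+1}$-measurable, $E(\epsilon_t|\mathcal F_t)=0$, $E(\epsilon_t^2|\mathcal F_t)\le C$ and $E\epsilon_t^4\le C$.

(ii) $\{\epsilon_t\}$ has mean zero, is independent of $\{x_t\}$, and satisfies $\sup_t\sum_u|E\epsilon_t\epsilon_u|\le C$.

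**Assumption 4** $\psi(x)=\int e^{i\omega'x}\rho(\omega)d\omega$ for an even probability density $\rho$. For some $c,C,\gamma>0$,
$$\rho(\omega)\ge ce^{-C|\omega|^\gamma},\qquad \int_{|\omega|>u}\rho\le Ce^{-cu^\gamma}.$$

**Assumption 5** On $\mathcal X$, $\mu$ equals a real function $\int e^{i\omega'x}\tilde\mu(\omega)d\omega$ in $L_2(\mathbb R^d)$. For some $s>0$ and all $u\ge0$, $\int_{|\omega|\ge u}|\tilde\mu|^2\le C(1+u)^{-2s}$.

**Remark 2** Assumption 2 follows from either Assumption 4 or Assumption 5 of KB. It replaces their $L_2$-NED of size $-3$ by $L_1$-NED of size $-(1+1/d)$. No joint densities are needed. Assumption 3(i) allows lagged dependent variables, and 3(ii) asks directly for the summable autocovariances used in their proof.

**Remark 3** Assumption 4 covers both nodes named by KB. The Gaussian has $\gamma=2$. The node $(1+|x|^2)^{-1}$ has $\gamma=1$, since its spectral density is $\int_0^\infty(4\pi v)^{-d/2}e^{-v-|\omega|^2/(4v)}dv$.

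**Remark 4** Assumptions 1 and 5 are additions to Theorem 1 of KB, although they use a density condition in their Section 4. Assumption 5 describes a ball of the Besov space $B^s_{2,\infty}$, and so covers Hölder and Sobolev functions of order $s$. Some such restriction is unavoidable, because no rate holds for all square integrable $\mu$ (Györfi, Kohler, Krzyżak, and Walk (2002, Chapter 3)).

Our main result is the following.

**Theorem 1** *Let Assumptions 1–5 hold. Fix $\kappa>0$ and $A\ge4$, and let $T^\kappa\le N\le T^{1-\kappa}$. Let $\hat\mu$ be given by Algorithm 1 with $T^4\le m\le T^A$, or by Algorithm 2 with $m\ge C_0N$, where $C_0$ depends only on $d$ and $\psi$. Put $v_T=h^s+(Th^d)^{-1/2}$. Then:*

*(i) $\|\hat\mu-\mu\|_T=O_p(v_T)$.*

*(ii) If $|\mu|\le L-1$ on $\mathcal X$, then $\|\bar\mu-\mu\|=O_p(v_T)$.*

*(iii) If $N=O(T^{1/2})$, then $\|\hat\mu-\mu\|=O_p(v_T)$.*

*In particular, $h\asymp T^{-1/(2s+d)}$ gives $v_T\asymp T^{-s/(2s+d)}$ for every $s>0$. With this choice no truncation is needed when $s\ge d/2$.*

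**Remark 5** The bounds are uniform over all models that satisfy the assumptions with given constants. These include independent uniform regressors with Gaussian errors, so by Stone (1982) no estimator has a better rate in $\|\cdot\|$. If $\mu$ is only square integrable, the same proof applies with $h^s$ replaced by $o(1)$ and gives consistency.

**Remark 6** KB stop after a logarithmic number of iterations. In Theorem 1 the rate is the same throughout a polynomial range of $m$, because the radius alone controls the variance. We have not tried to minimise the exponent in $T^4$.

For Algorithm 1′, with no repeated nodes and no refitting, we do not obtain the optimal exponent. We do replace the logarithmic rate by a polynomial one.

**Theorem 2** *Let Assumptions 1–5 hold and put $\theta=1/\{6d(3s+d+1)\}$. Run Algorithm 1′ with $1/h=\lceil T^\theta\rceil$ and $m=\lceil h^{-(8s+2d+2)}\rceil$. Then $\|\hat\mu-\mu\|_T+\|\hat\mu-\mu\|=O_p(T^{-s\theta})$.*

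## 4 Application to the Choice of Radius

The best $h$ in Theorem 1 depends on $s$. It can instead be chosen by forecast performance on a hold-out sample, a standard device for independent data (Györfi et al. (2002, Chapter 7)).

Suppose that $2T$ observations are available, and let $\|\cdot\|_V$ be the analogue of $\|\cdot\|_T$ for $t=T+1,\dots,2T$. Let $\mathcal H$ be the set of $h=2^{-j}$, $j\geq0$, with $h^{-d}\le Te^{-\sqrt\ell}$. For each $h\in\mathcal H$, compute $\hat\mu_h$ and its truncation $\bar\mu_h$ from the first $T$ observations. Use either Algorithm 1 with $m=T^4$ or Algorithm 2 with $m=\lceil C_0h^{-d}\rceil$. Then set
$$\hat h=\arg\min_{h\in\mathcal H}\big\{\|y-\bar\mu_h\|_V^2+(Th^d)^{-1}\big\}.$$

**Theorem 3** *Let Assumptions 1, 2, 3(i), 4 and 5 hold, and let $|\mu|\le L-1$ on $\mathcal X$. Then $\|\bar\mu_{\hat h}-\mu\|=O_p(T^{-s/(2s+d)})$.*

**Remark 7** The procedure uses no knowledge of the smoothness, the error variance, the density bounds or the strength of dependence. No gap is needed between the two halves of the sample.

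## 5 Conclusions

Boosted RBF networks estimate a smooth regression function from NED data at the best rate available under independence. With martingale difference errors they do so without knowledge of the smoothness. We leave open whether the optimal rate is attainable when each sample node may be used only once and the weights are never refitted.

## A Proofs

Throughout, $T$ is large. Constants $c,C>0$, and those implied by $\lesssim$, depend only on the constants in the assumptions and on fixed parameters such as $\kappa$, $A$ and $L$. Decreasing $a$ weakens Assumption 2, so we take $1<a<2$. Under either part of Assumption 3, every bounded nonrandom $\varphi$ satisfies
$$E\langle\epsilon,\varphi\rangle_T^2\lesssim\|\varphi\|^2/T.\tag{3}$$

### A.1 Lemmas

Divide $\mathcal X$ into $J=r^{-d}$ cubic cells of side $r$. An *$r$-family* is a collection of functions $0\le\varphi_I\le1$, one for each cell $I$. Each has Lipschitz constant at most $C/r$ and vanishes outside the cube of side $5r$ concentric with $I$. We write $\chi_I$ for an $r$-family that equals one on the concentric cubes of side $3r$.

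**Lemma 1** *Let Assumptions 1 and 2 hold. For every $r$-family, every set $\mathcal B$ of cells and every $n$,*
$$\sum_{I\in\mathcal B}\operatorname{Var}\Big(\sum_{t=1}^n\varphi_I(x_t)\Big)\lesssim n\,(|\mathcal B|/J)^{1-1/a}.\tag{4}$$
*Call a cell sparse if it contains fewer than $c_0T/J$ of $x_1,\dots,x_T$. For a suitable constant $c_0>0$,*
$$E(\text{number of sparse cells})\lesssim J(J/T)^a.\tag{5}$$

**Proof of Lemma 1.** Let $F$ be bounded by $C$ and have Lipschitz constant $C/r$. Replace $x_0$ and $x_k$ by their conditional expectations given windows of $\eta$ of half-width $\lfloor k/3\rfloor$. The $\alpha$-mixing covariance inequality for bounded variables then gives
$$|\operatorname{Cov}(F(x_0),F(x_k))|\lesssim k^{-a}+k^{-a-a/d}/r .$$
Following Rio (2017, Chapter 1), take $F=\sum_{I\in\mathcal B}\pm\varphi_I$ and average over independent signs. This yields
$$\Gamma_k:=\sum_{I\in\mathcal B}\operatorname{Cov}(\varphi_I(x_0),\varphi_I(x_k))\lesssim k^{-a}+k^{-a-a/d}/r.\tag{6}$$

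If $3r\ge k^{-a/d}$, it follows that $\Gamma_k\lesssim k^{-a}$. Otherwise consider the coarser cells $I'$ of side $r'=1/\lfloor k^{a/d}\rfloor\ge3r$. For all $x,z$,
$$\sum_I\varphi_I(x)\varphi_I(z)\lesssim\sum_{I'}\chi_{I'}(x)\chi_{I'}(z).$$
Applying (6) to the coarser family gives
$$\Gamma_k\lesssim\sum_{I'}\{E\chi_{I'}(x_0)\}^2+k^{-a}\lesssim r'^d+k^{-a}\lesssim k^{-a}.$$
Also $\Gamma_k\le\sum_{I\in\mathcal B}E\varphi_I(x_0)\lesssim|\mathcal B|/J$ for all $k\ge0$. Summing the smaller of the two bounds over $k$ proves (4).

For (5) we may assume $J\le T$. Take $\varphi_I=\min\{1,4\operatorname{dist}(\cdot,I^c)/r\}$, so that $E\varphi_I(x_0)\ge2c_1/J$ for some $c_1>0$. With $n=\lfloor T/3\rfloor$, let
$$Y_I=\frac{J}{c_1n}\sum_{t=1}^n\varphi_I(x_t),$$
and define $Y_I'$ in the same way from the last $n$ observations. Let $H$ equal one on $[0,1/2]$ and zero on $[1,\infty)$, and be linear in between. If $c_0=c_1/8$, every sparse cell has $H(Y_I)H(Y_I')=1$.

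Put $p_I=EH(Y_I)=EH(Y'_I)$. Since $EY_I\ge2$, Chebyshev's inequality gives $p_I\le\operatorname{Var}Y_I$. Apply (4) to the $i$ cells with the largest $p_I$. The $i$-th largest value is then at most $C(i_0/i)^{1/a}$, where $i_0=J(J/T)^a$. As $p_I\le1$ and $2/a>1$, we obtain $\sum_Ip_I^2\lesssim i_0$.

It remains to bound the covariances. Replace each $x_t$ by its conditional expectation given a window of half-width $\lfloor T/9\rfloor$. Since $\sum_I|\varphi_I(x)-\varphi_I(z)|\lesssim|x-z|/r$, the total $L_1$ change in the $Y_I$ and $Y_I'$ is at most
$$CJT^{-a-a/d}J^{1/d}\le CJT^{-a}.$$
The two sets of modified variables depend on stretches of $\eta$ at least $T/9$ apart. Hence $\sum_I\operatorname{Cov}(H(Y_I),H(Y'_I))\lesssim JT^{-a}\le i_0$, which proves (5). ■

**Lemma 2** *Let $p$ be a polynomial of degree at most $D\geq1$, and let $\varphi=p^2$ or $\varphi=\min(p^2,1)$. Divide a cube $Q$ into $K^d$ equal cells, where $K=\lceil C_dD^{2d+1}\rceil$ and $C_d$ is large enough. Then*
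$$|Q|\sup_Q\varphi\lesssim D^{2d}\int_Q\varphi,\qquad \frac12\sum_I|I|\sup_I\varphi\le\int_Q\varphi\le2\sum_I|I|\inf_I\varphi .$$

**Proof of Lemma 2.** Rescale $Q$ to the unit cube and assume that $p$ is not constant. Markov's polynomial inequality bounds each partial derivative of $p$ by $2D^2\sup_Q|p|$. Thus $\varphi\ge\frac14\sup_Q\varphi$ on a set of volume $(4dD^2)^{-d}$, which gives the first claim.

By Wongkew (1993), the points of the unit cube within distance $r\le1/(2D)$ of the zero set of a nonzero polynomial of degree at most $2D$ have volume at most $CDr$. A cell with $\inf_I\varphi<u<\sup_I\varphi$ meets $\{p^2=u\}$, so for each $u$ such cells have total volume at most $CD/K$. Integrating over $u$ and using the first claim,
$$\sum_I|I|\big(\sup_I\varphi-\inf_I\varphi\big)\le\frac{CD}K\sup_Q\varphi\le\frac12\int_Q\varphi .\qquad■$$

For fixed $A_1,\Lambda\ge1$, let $\mathcal G_h$ be the set of functions $f$ that lie uniformly within $T^{-2}$ of a real function
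$$f^\circ(x)=\int_{|\omega|\le\Lambda/h}e^{i\omega'x}\nu(d\omega),\qquad|\nu|(\mathbb R^d)\le T^{A_1}.$$
By (2) and Assumption 4, a node has spectral mass at most $CT^{-c\Lambda^\gamma}$ outside $\{|\omega|\le\Lambda/h\}$. Given $A_1$, we can therefore fix $\Lambda$ so that $\mathcal G_h$ contains every network of weight at most $T^{A_1}$.

Write $[f]=\|\min(|f|,1)\|$, and define $[f]_T$ and $[f]_V$ likewise. Each satisfies the triangle inequality.

**Lemma 3** *Let Assumptions 1–3 hold and $N\le T$.*

*(a) There is a random $\beta_h\in\{0,1/N,\dots,1\}$ with $E\beta_h\lesssim\ell^C(N/T)^a$ such that, for all $f\in\mathcal G_h$,*
$$[f]^2\lesssim[f]_T^2+\beta_h+T^{-4}.$$
*When $\beta_h=0$, we also have $\|f\|^2\lesssim\|f\|_T^2+T^{-4}$.*

*(b) If $T^\kappa\le N\le T^{1-\kappa}$, there is a random $\zeta=O_p(\sqrt{N/T})$ such that, for all $f\in\mathcal G_h$,*
$$|\langle\epsilon,f\rangle_T|\le\zeta\|f\|_T+\zeta^2,\tag{7}$$
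$$[f]_V^2\lesssim\|f\|_T^2+\zeta^2.\tag{8}$$

**Proof of Lemma 3.** Divide $\mathcal X$ into $N$ *blocks* $Q$ of side $h$, with centres $z_Q$, and let $D=\lceil\ell\rceil$. On each block, the Taylor polynomial of $f^\circ$ of degree $D$ has error at most
$$T^{A_1}(\Lambda\sqrt d)^{D+1}/(D+1)!\le T^{-2}.$$
Let $p$ be the resulting piecewise polynomial, so that $|f-p|\le2T^{-2}$ on $\mathcal X$.

Divide each block into $K^d$ cells as in Lemma 2, giving $J=NK^d\le N\ell^C$ cells in all. Call a block *bad* if it contains a sparse cell. Let $\beta_h$ be the fraction of bad blocks and $G$ the union of the other blocks. Then (5) gives the bound on $E\beta_h$, and Lemma 2 gives
$$\int_Gp^2\lesssim\|p\|_T^2,\qquad\int_G\min(p^2,1)\lesssim[p]_T^2.\tag{9}$$
This proves (a). We prove (b) in five steps.

*Step 1: three kinds of block.* Let $R=T^\delta$, where $0<2\delta\le\kappa/d$ and $(d+1)\delta<\kappa(a-1)$. Consider the ball of radius $Rh$ about $z_Q$. We call $Q$

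- an *edge* block if the ball is not contained in $\mathcal X$;
- *damaged* if the ball meets a bad block;
- *regular* if it is neither.

The set of edge blocks is nonrandom, and its fraction is $O(Rh)=O(T^{-\delta})$. The fraction $\pi$ of damaged blocks satisfies
$$E\pi\lesssim R^dE\beta_h\lesssim T^{-\delta}N/T.\tag{10}$$
To prove (7), we replace $f$ by $f^\circ$ on regular blocks and by $p$ elsewhere. This changes $\langle\epsilon,f\rangle_T$ by at most $2T^{-2}\|\epsilon\|_T$.

*Step 2: regular blocks.* Take a real Schwartz function $k$ whose Fourier transform equals one on $\{|\omega|\le\Lambda\}$, and put $k_h=Nk(\cdot/h)$. Then $f^\circ=k_h*f^\circ$. For $q>d$, let
$$w_Q(z)=(1+|z-z_Q|/h)^{-q},\qquad M_Q=\int_{\mathbb R^d}(f^\circ)^2w_Q .$$
We have $\sum_Qw_Q\le C$, and the ball about a regular block lies in $G$. For $q$ large enough, (9) therefore gives
$$\sum_{Q\text{ regular}}M_Q\lesssim\int_G(f^\circ)^2+T^{2A_1}R^{d-q}\lesssim\|f\|_T^2+T^{-4}.\tag{11}$$
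For $x\in Q$, rapid decay of $k$ and the Cauchy–Schwarz inequality give
$$\int\frac{k_h(x-z)^2}{w_Q(z)}\,dz\lesssim N,\qquad f^\circ(x)^2\lesssim NM_Q.\tag{12}$$

Define $W_Q=\int\langle\epsilon,1_Qk_h(\cdot-z)\rangle_T^2\,w_Q(z)^{-1}dz$, which does not depend on $f$. By (3) and (12), $EW_Q\lesssim1/T$. By Cauchy–Schwarz, $\langle\epsilon,f^\circ1_Q\rangle_T^2\le W_QM_Q$. Summing over blocks and using (11), the regular blocks contribute at most
$$O_p(\sqrt{N/T})\,(\|f\|_T+T^{-2}).\tag{13}$$
Here and below the $O_p$ factor does not depend on $f$.

*Step 3: undamaged edge blocks.* Let $b_{Q,j}$, $j\le D_*$, be a Lebesgue-orthonormal basis of the polynomials of degree at most $D$ on $Q$, extended by zero. Note that $D_*\le\ell^C$. By (3),
$$E\sum_{Q\text{ edge}}\sum_j\langle\epsilon,b_{Q,j}\rangle_T^2\lesssim\ell^CT^{-\delta}N/T .$$
Undamaged blocks lie in $G$. Cauchy–Schwarz and (9) thus bound the contribution of these blocks by (13).

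*Step 4: damaged blocks.* Under Assumption 3(ii), condition on the regressors. The piecewise polynomials on the damaged blocks form a space of dimension at most $D_*N\pi$, and the covariance matrix of the errors has bounded operator norm. The squared $\|\cdot\|_T$-norm of the projection of $\epsilon$ on this space therefore has conditional mean $O(D_*N\pi/T)$. By (10), the contribution is bounded by (13).

Under Assumption 3(i), let $\tau^2=T/N$ and
$$\epsilon_t^*=\epsilon_t1\{|\epsilon_t|\le\tau\}-E(\epsilon_t1\{|\epsilon_t|\le\tau\}\mid\mathcal F_t).$$
Then $E(\epsilon_t-\epsilon^*_t)^2\le E\epsilon_t^4/\tau^2\lesssim N/T$. By Cauchy–Schwarz, the contribution of $\epsilon-\epsilon^*$ is bounded by (13).

For $\epsilon^*$ we use Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011). Suppose that the vectors $b_t$ are $\mathcal F_t$-measurable and that $E(e^{u\epsilon_t^*}|\mathcal F_t)\le e^{u^2\tau^2/2}$ for all $u$. Put $S=\sum_t\epsilon^*_tb_t$ and $\Omega=\lambda\,\mathrm{Id}+\sum_tb_tb_t'$, with $\lambda>0$. Their theorem states that, with probability at least $1-\delta_0$,
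$$S'\Omega^{-1}S\le\tau^2\ln\{\det(\Omega/\lambda)/\delta_0^2\}.$$

The moment condition holds by Hoeffding's lemma. Take $b_t=(b_{Q,j}(x_t))_j$, $\lambda=T^{-2A_1-4}$ and $\delta_0=T^{-2}$. Lemma 2 gives $|b_t|^2\lesssim D^{2d}N$, so the logarithm is at most $\ell^C$. Hence, with probability at least $1-1/T$, for all $Q$ and all $p$,
$$\langle\epsilon^*,p1_Q\rangle_T^2\le\frac{\tau^2\ell^C}T\Big(\|p1_Q\|_T^2+\frac\lambda T\int_Qp^2\Big).$$
There are $N\pi$ damaged blocks, $\tau^2/T=1/N$, and $\lambda\|p\|^2\lesssim T^{-4}$. These blocks therefore contribute at most $C(\pi\ell^C)^{1/2}(\|p\|_T+T^{-2})$, which by (10) is bounded by (13). Steps 1–4 prove (7).

*Step 5: proof of (8).* Take any grid with $J'$ cells and a nonrandom set $\mathcal B$ of them. Let $P_V$ be the empirical distribution of $x_{T+1},\dots,x_{2T}$, and put $Z_I=P_V\chi_I-E\chi_I(x_0)$. For all $u_I\in[0,1]$ we have $u_IZ_I\le u_I/J'+J'Z_I^2$, and so
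$$\sum_{I\in\mathcal B}P_V(I)u_I\lesssim\sum_{I\in\mathcal B}|I|u_I+J'\sum_{I\in\mathcal B}Z_I^2.\tag{14}$$
By (4), the last term has mean $O\{(J'/T)(|\mathcal B|/J')^{1-1/a}\}$.

First apply (14) to the grid of all blocks. Take $u_Q=\sup_Q\min((f^\circ)^2,1)$ on regular blocks, $u_Q=1$ on damaged blocks, and $u_Q=0$ otherwise. By (10)–(12), the right side is at most $C\|f\|_T^2+O_p(N/T)$.

Next apply (14) to the cells of the edge blocks. Take $u_I=\sup_I\min(p^2,1)$ in undamaged blocks and $u_I=0$ otherwise. By Lemma 2 and (9), the first term on the right is $O(\|p\|_T^2)$. The second has mean $O(\ell^CT^{-\delta(1-1/a)}N/T)$. Adding the two bounds and enlarging $\zeta$ proves (8). ■

**Lemma 4** *Let Assumptions 4 and 5 hold and fix $\delta>0$. There is a nonrandom real function $g$, with spectrum in $\{|\omega|\le1/h\}$ and spectral mass $O(\sqrt N)$, such that $\|\mu-g\|\lesssim h^s$. For every sample and every $\vartheta>0$, there is a network $g^*$ of weight $O(NT^\delta/\vartheta)$ with $\|g-g^*\|_T\le\vartheta$.*

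**Proof of Lemma 4.** The spectral density of $\psi(\cdot/\sigma)$ is $\rho_\sigma(\omega)=\sigma^d\rho(\sigma\omega)$. For a small enough $c_2\in(0,1]$, we have $\rho_\sigma\gtrsim h^dT^{-\delta}$ on $U=\{|\omega|\le c_2/h\}$. Let $g(x)=\int_Ue^{i\omega'x}\tilde\mu(\omega)d\omega$. The claims about $g$ follow from Parseval's identity and Cauchy–Schwarz. Moreover,
$$H:=\int_U|\tilde\mu|^2/\rho_\sigma\lesssim NT^\delta.$$
We may assume $H>0$.

We take $g^*$ to be the usual kernel ridge approximant. For a vector $v$ indexed by the retained observations, let $\mathbf Kv=T^{-1}\sum_iv_i\psi_i$. By Cauchy–Schwarz,
$$\langle v,g\rangle_T^2\le H\int\Big|T^{-1}\sum_tv_te^{i\omega'x_t}\Big|^2\rho_\sigma(\omega)\,d\omega=H\langle v,\mathbf Kv\rangle_T .$$
Let $u=4\vartheta^2/H$, and let $v$ solve $\mathbf Kv+uv=g$ at the sample points. Then
$$\langle v,\mathbf Kv\rangle_T+u\|v\|_T^2=\langle v,g\rangle_T\le\langle v,\mathbf Kv\rangle_T+H/4,$$
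so $\|v\|_T\le H/(4\vartheta)$. The network $g^*=\mathbf Kv$ has weight at most $\|v\|_T$, and $\|g-g^*\|_T=u\|v\|_T\le\vartheta$. ■

The next lemma adapts the recursion of DeVore and Temlyakov (1996) to noisy data; compare Lemma 4 of Sancetta (2016). It works entirely in the sample, and so avoids the factor $(5/2)^m$ that restricts $m$ in KB.

**Lemma 5** *Consider Algorithm 1 or 1′. Let $g^*$ be a network of weight at most $B>0$, and put $B_k=B+\sum_{j<k}\Delta_j$. Suppose that, for some $\xi\ge0$,*
$$|\langle y-g^*,g^*-f_k\rangle_T|\le\xi\|g^*-f_k\|_T+\xi^2\qquad(k\le m),\tag{15}$$
$$\langle y^{(k)},g^*-f_k\rangle_T\le\Delta_kB_k+\xi^2\qquad(k<m).\tag{16}$$
*Then $\|f_m-g^*\|_T\le6\xi+(\|y\|_T^4B^2/m)^{1/6}$. For Algorithm 1, (16) always holds.*

**Proof of Lemma 5.** Since $\|\psi_i\|_T\le1$, the function $g^*-f_k$ is a combination of the normalised nodes $\psi_i/\|\psi_i\|_T$ whose absolute coefficients sum to at most $B_k$. This gives (16) for Algorithm 1.

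Put $u_k=\|g^*-f_k\|_T$, $q_k=\langle y-g^*,g^*-f_k\rangle_T$, and
$$a_k=\|y^{(k)}\|_T^2-\|y-g^*\|_T^2=u_k^2+2q_k,\qquad w_k=\sqrt{\max(a_k,0)},\qquad z_k=w_k-3\xi .$$
By (15), $(u_k-\xi)^2\le a_k+3\xi^2$. Hence
$$u_k\le w_k+3\xi=z_k+6\xi.\tag{17}$$

We may assume $z_m>0$. As $a_{k+1}=a_k-\Delta_k^2$, the $z_k$ with $k\le m$ are then positive and nonincreasing. The left side of (16) equals $a_k-q_k$, so
$$\Delta_kB_k\ge w_k^2-\xi w_k-5\xi^2\ge w_kz_k .$$
With $t_k=\Delta_k/B_k$, it follows that
$$z_{k+1}\le z_k-\frac{\Delta_k^2}{2w_k}\le z_k\Big(1-\frac{t_k}2\Big),\qquad B_{k+1}=B_k(1+t_k),\qquad t_k\ge \frac{z_k^2}{B_k^2} .$$
Thus $z_k^2B_k$ is nonincreasing, while $B_k^2/z_k^2$ grows by at least one at each step. Therefore
$$z_m^6=(z_m^2B_m)^2\,\frac{z_m^2}{B_m^2}\le \frac{z_0^4B^2}{m}.$$
Since $z_0\le\|y\|_T$, the result follows from (17). ■

The last lemma uses a determinant argument of the kind found in DeVore, Petrova, and Wojtaszczyk (2013). Siegel and Xu (2022) also exploit compactness of the dictionary to accelerate orthogonal greedy approximation.

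**Lemma 6** *Let Assumption 4 hold and $N\ge T^\kappa$. There is $C_0=C_0(d,\psi)$ such that Algorithm 2 with $m\ge C_0N$ satisfies, for every network $g^*$ of weight at most $B$,*
$$\|y-f_m\|_T^2\le\|y-g^*\|_T^2+3BT^{-2}\|y\|_T+B^2T^{-6}.$$

**Proof of Lemma 6.** Let $c^*$ and $c^k$ be the coefficients of $g^*$ and $f_k$. Since $\Phi(c^k)$ is nonincreasing, it suffices to find $k\le m$ with $\Phi(c^k)-\Phi(c^*)\le3BT^{-2}\|y\|_T$. This is immediate if the nodes are exhausted, so suppose they are not.

Truncate the spectrum of a node at $\Lambda_0/h$, with $\Lambda_0=\Lambda_0(\psi)$ large. Then take the Taylor polynomial about the origin of degree $D'=\lceil2e\Lambda_0\sqrt d/h\rceil$. The total error on $\mathcal X$ is at most $CT^{-c\Lambda_0^\gamma}+2^{-D'}\le T^{-4}$. All nodes thus lie within $T^{-4}$ of one linear space of dimension $n\le C(d,\psi)N$. Choose $C_0$ so that $m\ge7n$.

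Let $\Gamma$ be the sample Gram matrix of the first $7n$ selected nodes. Its eigenvalues are at most $T$, and all but $n$ of them are at most $T\cdot T^{-8}$. Hence
$$\det(\Gamma+T^{-6}\,\mathrm{Id})\le(2T)^n(2T^{-6})^{6n}=(2T^{-5})^{7n}.$$
This is the Gram determinant of the augmented vectors $(\psi_i,T^{-3}\mathbf e_i)$, where the $\mathbf e_i$ are orthonormal. It equals the product of the squared distances of each vector from the span of its predecessors. At some step $k<7n$, the selected vector is therefore within $\sqrt2\,T^{-5/2}$ of that span.

The augmented residual $(y^{(k)},-T^{-3}c^k)$ is orthogonal to this span and has norm $\Phi(c^k)^{1/2}\le\|y\|_T$. Its inner product with the selected vector is $\langle y^{(k)},\psi_i\rangle_T$. Since $\|\psi_i\|_T\ge T^{-1/2}$, we get $\Delta_k\le\sqrt2\,T^{-2}\|y\|_T$.

Finally, the gradient of $\Phi$ at $c^k$ vanishes in the coordinates already selected. In the other coordinates $c^k$ vanishes and the gradient is at most $2\Delta_k$ in absolute value. Convexity gives $\Phi(c^k)-\Phi(c^*)\le2B\Delta_k$. ■

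### A.2 Proofs of Theorems

**Proof of Theorem 1.** Apply Lemma 4 with $\delta=\kappa/2$ and $\vartheta=\sqrt{N/T}$. The weight of $g^*$ is then bounded by some $B$ with $B^2\lesssim T^{1+\kappa}N\le T^2$. By Markov's inequality, $\|y\|_T=O_p(1)$ and $\|\mu-g\|_T=O_p(h^s)$.

For $k\le m$, the weight of $f_k$ is at most $m\sqrt T\|y\|_T$ in Algorithm 1 and at most $T^{7/2}\|y\|_T$ in Algorithm 2. Take $A_1=A+2$. With probability tending to one, all the functions $g^*-f_k$ and $\hat\mu-g$ belong to $\mathcal G_h$. On that event, (7) shows that (15) holds with
$$\xi=\zeta+\|\mu-g^*\|_T=O_p(v_T).$$

For Algorithm 1 we have $B^2/m\lesssim T^\kappa N/T^3\le(N/T)^3$, so Lemma 5 gives $\|\hat\mu-g^*\|_T=O_p(v_T)$. For Algorithm 2, Lemma 6 gives $a_m\le O_p(1/T)$ in the notation of Lemma 5. Inequality (17) uses only (15), so the same conclusion follows. This proves (i), and also $\|\hat\mu-g\|_T=O_p(v_T)$.

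If $|\mu|\le L-1$, then on $\mathcal X$
$$\min(|\hat\mu-\mu|,1)\le|\bar\mu-\mu|\le2L\min(|\hat\mu-\mu|,1).\tag{18}$$
Thus $\|\bar\mu-\mu\|\lesssim[\hat\mu-g]+\|g-\mu\|$. Since $\beta_h=o_p(N/T)$, Lemma 3(a) gives (ii).

If $N=O(T^{1/2})$, then
$$\Pr(\beta_h>0)\le NE\beta_h\lesssim\ell^CT^{(1-a)/2}\to0.$$
The last statement of Lemma 3(a) now gives (iii). ■

**Proof of Theorem 2.** Here $\sqrt{N/T}\lesssim h^s$, and Lemma 3 applies with $\kappa=\theta d$. Apply Lemma 4 with $\delta=\theta$ and $\vartheta=h^s$. Then $B\lesssim h^{-(s+d+1)}$, so $(B^2/m)^{1/6}\lesssim h^s$. As in the previous proof, (15) holds with probability tending to one for
$$\xi=\zeta+\|\mu-g^*\|_T+h^s=O_p(h^s).$$

To verify (16), take cells of side $r$ with $1/r=\lceil h^{-(6s+2d+2)}\rceil$, so that $J\asymp T^{1/3}$. By (5), with probability tending to one every cell contains at least $cT^{2/3}$ observations. Since $m\lesssim T^{4/9}$, every cell then contains an unused centre at every step.

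The function $\psi$ is Lipschitz with $\psi(0)=1$, and $r=o(h)$. On the same event we therefore have $\|\psi_i\|_T\gtrsim h^{d/2}$ for all $i$. Consequently every normalised node is within $Crh^{-1-d/2}$ of an unused normalised node in $\|\cdot\|_T$, and
$$\langle y^{(k)},g^*-f_k\rangle_T\le B_k\big(\Delta_k+Crh^{-1-d/2}\|y\|_T\big).$$
As $\sum_j\Delta_j^2\le\|y\|_T^2$, we have $B_k\le B+\sqrt m\|y\|_T=O_p(h^{-(4s+d+1)})$. The excess over $B_k\Delta_k$ is thus $O_p(h^{2s+d/2})$, uniformly in $k$, and (16) holds with probability tending to one.

Lemma 5 now gives the bound in $\|\cdot\|_T$. Since $N=O(T^{1/2})$, the bound in $\|\cdot\|$ follows as in Theorem 1(iii). ■

**Proof of Theorem 3.** Choose $h_*\in\mathcal H$ with $h_*\asymp T^{-1/(2s+d)}$, and let $v=T^{-s/(2s+d)}$. Let $g$ be the approximant used for $h_*$ in the proof of Theorem 1, and put $e_h=\bar\mu_h-\mu$. That proof gives $\|\hat\mu_{h_*}-g\|_T=O_p(v)$, and Markov's inequality gives $\|\mu-g\|_V=O_p(v)$. By (8) and (18),
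$$\|e_{h_*}\|_V=O_p(v).\tag{19}$$

Each function $u_h=e_h-e_{h_*}$ is $\mathcal F_{T+1}$-measurable and bounded by $2L$. Set it to zero outside $\mathcal X$, and define the predictable process $U_t=\sum_{j=T+1}^tu_h(x_j)^2$. For $i\ge0$, the martingale sum
$$\sum_{t=T+1}^{2T}\epsilon_tu_h(x_t)1\{U_t\le2^i\}$$
has variance $O(2^i)$. It equals $T\langle\epsilon,u_h\rangle_V$ when $U_{2T}\le2^i$. By Chebyshev's inequality, its square exceeds $2^i\ell^3$ with probability $O(\ell^{-3})$. Since $U_{2T}\le4L^2T$, only $O(\ell^2)$ pairs $(h,i)$ are needed. So, with probability tending to one,
$$|\langle\epsilon,u_h\rangle_V|\le(2\ell^3/T)^{1/2}\big(\|u_h\|_V+T^{-1/2}\big)\qquad\text{for all }h\in\mathcal H.\tag{20}$$

The definition of $\hat h$ gives
$$\|e_{\hat h}\|_V^2+(T\hat h^d)^{-1}\le\|e_{h_*}\|_V^2+(Th_*^d)^{-1}+2\langle\epsilon,u_{\hat h}\rangle_V .$$
Using (19), (20) and $\ell^3/T=o(v^2)$, we conclude that
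$$\|e_{\hat h}\|_V^2+(T\hat h^d)^{-1}=O_p(v^2).\tag{21}$$

Now apply Lemma 3(a) to the second half of the sample, and call the resulting fractions $\beta_h^V$. We have
$$E\sum_{h\in\mathcal H}Th^d\beta^V_h\lesssim\ell^Ce^{-(a-1)\sqrt\ell}\to0 .$$
With probability tending to one, therefore, $\beta^V_h\le(Th^d)^{-1}$ for all $h\in\mathcal H$.

Let $h'=\min(\hat h,h_*)$. The bounds on the weight of $f_k$ in the proof of Theorem 1 do not depend on $h$, so $\hat\mu_{\hat h}-g\in\mathcal G_{h'}$ with probability tending to one. Lemma 3(a), (18) and (21) then give
$$[\hat\mu_{\hat h}-g]^2\lesssim\|e_{\hat h}\|_V^2+\|\mu-g\|_V^2+(Th'^d)^{-1}=O_p(v^2).$$
A final use of (18), with $\|\mu-g\|\lesssim v$, proves the theorem. ■
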